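# Optimal Chromatic Embeddings for Arbitrary Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Chromatic Learning [1] compresses a wide dataset by giving each feature one of $m$ colors and letting the features of a color share $d$ embedding dimensions. Co-occurring features must receive different colors, so a single dense example defeats it. We ask how many colors are needed if they may share one, provided the squared norm of each of the $n$ examples is preserved within $1\pm\epsilon$. The worst-case answer is $\Theta(\sqrt n/(\epsilon d^{3/2}))$ whenever $d\le 1/(25\epsilon^2)$ and $d/\epsilon^2\le n^{0.99}$. A deterministic greedy coloring attains this on every dataset, however wide or dense. At $d=1$, choosing the hash function after seeing the data lowers the hashing trick's bucket count from $\Theta(n/\epsilon^2)$ to $\Theta(\sqrt n/\epsilon)$. We also determine the sparsity at which proper coloring stops being optimal. Finally, for $d\le1/(48\epsilon)$, we show that our width is optimal among all linear maps with $d$ nonzeros per column, up to a logarithmic factor.

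## 1 Introduction

Models for high-dimensional data often begin with a linear layer that writes each feature into a few coordinates of a short vector. The hashing trick (HT) picks these coordinates at random [2]. Chromatic Learning (CL), introduced by Feinberg and Bailis [1], picks them by properly coloring the graph of features that occur together. Each of the $m$ colors then owns $d$ coordinates, for a total width of $md$. On the benchmarks of [1], a few hundred colors accommodate millions of features.

The two methods have different weaknesses. HT distorts examples with a few heavy coordinates. CL can represent those exactly, but it treats every co-occurrence as a conflict, however small the values involved. It also makes no use of $d$ when coloring, although features of the same color could be kept apart by their embeddings.

In this work, we choose colors and embeddings together, and ask how many colors are needed to preserve the norms of $n$ given examples. We find that

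$$m=\Theta\left(\frac{\sqrt n}{\epsilon\, d^{3/2}}\right).$$

No assumption on the data is needed. Since the exponent of $d$ exceeds one, longer embeddings give a narrower layer, of width $\Theta(\sqrt{n/d}/\epsilon)$.

Our construction visits features from heaviest to lightest. It gives each a color that its examples use lightly, and an embedding that spreads the remaining interference over many examples. A potential function keeps the errors from accumulating.

We then compare this layer with the alternatives. For examples with at most $\eta$ nonzeros, the optimal width is $\Theta(\sqrt n\min\{\eta,1/(\epsilon\sqrt d)\})$. Proper coloring is therefore optimal in the worst case exactly when $\eta=O(1/(\epsilon\sqrt d))$. For arbitrary matrices with $d\le 1/(48\epsilon)$ nonzeros per column, the optimal width is $\sqrt{n/d}/\epsilon$ up to a factor $O(\log n)$. The earlier bounds we know of leave it anywhere between roughly $\sqrt n$ and $n/d$.

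## 2 Related Work

Our question draws on hashing, feature bundling, and sparse and data-dependent embeddings. We discuss these in turn.

### 2.1 Hashing Trick

A random signed hash into $m$ buckets estimates the squared norm of a unit vector with variance at most $2/m$ [2]. Thus $O(n/\epsilon^2)$ buckets serve $n$ vectors with constant probability. This is tight for disjointly supported flat vectors with about $1/\epsilon$ nonzeros, each of which is spoiled by a single collision (see [3]). Freksen, Kamma and Larsen [4] characterize the improvement available when $\|x\|_\infty/\|x\|_2$ is small. Learned sketches [5, 6] tune the values and positions of a hash to training data, for tasks such as low-rank approximation. To our knowledge, the number of buckets that the best hash function needs to preserve $n$ norms has not been determined before.

### 2.2 Feature Bundling

LightGBM [7] colors the co-occurrence graph to speed up tree training. CL [1] turns the colors into inputs for numerical models, and Sec. 3.3 of [1] introduces the $md$-dimensional layer studied here. When two active features share a color, CL drops one. We add their embeddings, as HT does, which keeps the layer linear. The two rules agree on examples without collisions.

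### 2.3 Sparse and Data-Dependent Embeddings

Kane and Nelson [3] obtain width $O(\epsilon^{-2}\log n)$ with $O(\epsilon^{-1}\log n)$ nonzeros per column. Nelson and Nguyễn [8] and Høgsgaard et al. [9] prove nearly matching sparsity lower bounds. Below sparsity $1/(4\epsilon)$, Lemma 8 of [8] shows that $N$ unit columns with pairwise inner products at most $\epsilon$ in magnitude need $\Omega(N/\log(1/\epsilon))$ rows. That instance involves $n=\Theta(N^2)$ norms, so it cannot give a bound above $\sqrt n$.

The rank reduction of Barvinok [10] and Pataki [11] preserves $n$ norms exactly in $O(\sqrt n)$ dimensions. Applied blockwise, it gives width $O(d+n/d)$ (Prop. 3). Jain [12] recently used discrepancy ideas to obtain the sharp dimension in the Johnson–Lindenstrauss lemma, with no restriction on sparsity. Derandomizations such as [13] also inspect the data, but they aim to match the random constructions.

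## 3 Chromatic Embeddings

A *chromatic layer* consists of a coloring $c:[D]\to[m]$ and embeddings $E_1,\dots,E_D\in\mathbb R^d$. It maps $x\in\mathbb R^D$ to the vector $\Phi x\in(\mathbb R^d)^m$ with blocks

$$(\Phi x)_j=\sum_{u:\,c(u)=j}x_uE_u .$$

HT is the case $d=1$, $E_u=\pm1$. Throughout, $\|\cdot\|$ is the Euclidean norm.

### 3.1 Faithful Layers

A linear map $\Phi$ is *$\epsilon$-faithful* on a dataset if every example $x$ satisfies $\big|\|\Phi x\|^2-\|x\|^2\big|\le\epsilon\|x\|^2$. Selected inner products can be protected too, since faithfulness on $x+y$ and $x-y$, for unit vectors $x,y$, gives

$$|\langle\Phi x,\Phi y\rangle-\langle x,y\rangle|\le\epsilon. \tag{1}$$

Let $m^*(n,d,\epsilon)$ be the least $m$ such that every dataset of at most $n$ vectors, in any dimension $D$, has an $\epsilon$-faithful chromatic layer with $m$ colors.

**Theorem 1.** *Fix $\gamma\in(0,1)$ and let $d\le1/(25\epsilon^2)$. If $d/\epsilon^2\le n^{1-\gamma}$, then*

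$$m^*(n,d,\epsilon)=\Theta_\gamma\left(\frac{\sqrt n}{\epsilon\,d^{3/2}}\right).$$

*Without that condition on $n\ge2$, $m^*$ is within a factor $O(\log n)$ of $1+\min\{n/d^2,\ \sqrt n/(\epsilon d^{3/2})\}$.*

The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

### 3.2 Greedy Coloring

Normalize the examples $x_1,\dots,x_n$, and call $\sum_i x_{iu}^2$ the *mass* of feature $u$. As in largest-first coloring, we process features in decreasing order of mass. The first $md$ features receive their own coordinates. For each later feature, we proceed as follows.

1. Choose a color, and a subspace of at least half its dimensions, in which the examples containing the feature have little energy so far.
2. In that subspace, choose a direction for which the largest error is shared by at least $d/2$ examples.
3. Choose the sign of the direction so that a potential does not increase.

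Each feature costs one $d\times d$ eigendecomposition and the computation of one vertex of a polytope in at most $d$ dimensions.

These steps account for the exponent $3/2$. A later feature has mass at most $n/(md)$. Step 1 reduces its total squared error by a factor of order $md$, and step 2 divides that total among $d/2$ examples. The largest squared error it causes is thus $O(n/(m^2d^3))$.

### 3.3 Signed Hashing

For $d=1$ we can remove both the logarithm and the condition relating $n$ to $\epsilon$.

**Theorem 2.** *For all $n\ge3$ and $0<\epsilon\le1/10$,*

$$m^*(n,1,\epsilon)=\Theta\left(\min\{n,\ \sqrt n/\epsilon\}\right).$$

*Moreover, $O(\sqrt n/\epsilon)$ buckets suffice with all $E_u\in\{\pm1\}$.*

The construction weights each edge $uv$ of the co-occurrence graph by $\sum_i x_{iu}^2x_{iv}^2$. It repeatedly contracts a matching of light edges, with signs supplied by discrepancy theory. The proof is in Appendices A and B.

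## 4 Evaluation

We now compare chromatic layers with other reductions by their worst-case width (Tab. 1).

**Table 1:** Width for $\epsilon$-faithfulness on $n$ examples, under the hypotheses of the cited theorems.

| map | data | width | source |
|---|---|---|---|
| random signed hash | arbitrary | $\Theta(n/\epsilon^2)$ | Sec. 2.1 |
| blockwise rank reduction | arbitrary | $O(d+n/d)$ | Prop. 3, after [10, 11] |
| best signed hash, $n\ge\epsilon^{-2}$ | arbitrary | $\Theta(\sqrt n/\epsilon)$ | Thm. 2 |
| best chromatic layer | arbitrary | $\Theta(\sqrt{n/d}/\epsilon)$ | Thm. 1 |
| best chromatic layer | $\eta$-sparse | $\Theta(\min\{\eta\sqrt n,\sqrt{n/d}/\epsilon\})$ | Thm. 3 |
| any matrix with $d$-sparse columns | arbitrary | $\Omega(\sqrt{n/d}/(\epsilon\log n))$ | Thm. 4 |

### 4.1 Proper Coloring

If each example has at most $\eta$ nonzeros, the co-occurrence graph has at most $n\binom\eta2$ edges. Its chromatic number $\chi$ satisfies $\binom\chi2\le n\binom\eta2$, so $\chi\le1+\eta\sqrt n$. Giving each class of a proper coloring its own coordinate yields an exact layer with $\lceil\chi/d\rceil$ blocks. The better of this layer and ours is optimal.

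**Theorem 3.** *Let $\eta\ge2$, $d\le1/(25\epsilon^2)$ and $n\ge\epsilon^{-7}$. Over datasets of $n$ vectors with at most $\eta$ nonzeros each, the worst-case number of colors needed for an $\epsilon$-faithful layer is*

$$\Theta\left(\frac{\sqrt n}{d}\min\left\{\eta,\ \frac1{\epsilon\sqrt d}\right\}\right).$$

*The lower bound holds for binary data.*

In particular, binary data with about $1/(\epsilon\sqrt d)$ active features per example is already as hard as arbitrary data. The proof is in Appendix C.

### 4.2 Unstructured Sparse Layers

A chromatic layer confines the $d$ nonzeros of each column to one block. For small $d$, this restriction costs little.

**Theorem 4.** *Fix $\gamma\in(0,1)$, and let $d\le1/(48\epsilon)$ and $d/\epsilon^2\le n^{1-\gamma}$. There is a dataset of at most $n$ vectors on which every $\epsilon$-faithful matrix with at most $d$ nonzeros per column has*

$$\Omega_\gamma\left(\frac1\epsilon\sqrt{\frac{n}{d\,\ln(2d)\,\ln n}}\right)$$

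*rows.*

The proof is in Appendix D.

## 5 Discussion

Both restrictions on $d$ are necessary up to a logarithm. At some $d=O(\epsilon^{-2}\log n)$, one color suffices by the Johnson–Lindenstrauss lemma. At some $d=O(\epsilon^{-1}\log n)$, unstructured matrices already reach width $O(\epsilon^{-2}\log n)$ [3]. So the block layout is nearly free below $d\approx1/\epsilon$. Between roughly $\epsilon^{-1}\log n$ and $\epsilon^{-2}$ it is expensive, since its width remains $\Omega(\sqrt n)$.

Our guarantees concern the vectors supplied to the algorithm, and we make no claim about unseen examples. They are also worst-case guarantees with unoptimized constants. The benchmarks in [1] need far fewer than $\sqrt n$ colors, and our results describe what can be promised when such structure is absent.

## 6 Conclusion

We have determined the trade-off between colors, embedding dimension and distortion in a chromatic layer, and shown that a greedy coloring attains it. Two logarithmic gaps remain: in Thm. 4, and in Thm. 1 when $d>1$ and $d/\epsilon^2\ge n^{1-o(1)}$. It would also be useful to know the optimal width for preserving an entire kernel matrix. For $N$ examples, (1) reduces this to $O(N^2)$ norms, but our hard datasets do not have that form.

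## Broader Impact

This work is theoretical. Narrower input layers may reduce the memory needed for training. A hash function fitted to a dataset can reveal information about it, which a random hash function does not.

## References

[1] V. Feinberg and P. Bailis. Chromatic learning for sparse datasets. arXiv:2006.03779, 2020.

[2] K. Weinberger, A. Dasgupta, J. Langford, A. Smola and J. Attenberg. Feature hashing for large scale multitask learning. ICML, 2009.

[3] D. Kane and J. Nelson. Sparser Johnson–Lindenstrauss transforms. J. ACM, 2014.

[4] C. Freksen, L. Kamma and K. G. Larsen. Fully understanding the hashing trick. NeurIPS, 2018.

[5] P. Indyk, A. Vakilian and Y. Yuan. Learning-based low-rank approximations. NeurIPS, 2019.

[6] Y. Li, H. Lin, S. Liu, A. Vakilian and D. Woodruff. Learning the positions in CountSketch. ICLR, 2023.

[7] G. Ke et al. LightGBM: A highly efficient gradient boosting decision tree. NeurIPS, 2017.

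[8] J. Nelson and H. L. Nguyễn. Sparsity lower bounds for dimensionality reducing maps. STOC, 2013. arXiv:1211.0995.

[9] M. M. Høgsgaard, L. Kamma, K. G. Larsen, J. Nelson and C. Schwiegelshohn. Sparse dimensionality reduction revisited. arXiv:2302.06165, 2023.

[10] A. Barvinok. Problems of distance geometry and convex properties of quadratic maps. Discrete Comput. Geom., 1995.

[11] G. Pataki. On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. Math. Oper. Res., 1998.

[12] V. Jain. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782, 2026.

[13] D. Dadush, C. Guzmán and N. Olver. Fast, deterministic and sparse dimensionality reduction. SODA, 2018.

[14] S. Chewi, P. Gerber, P. Rigollet and P. Turner. Gaussian discrepancy: A probabilistic relaxation of vector balancing. Discrete Appl. Math., 2022.

[15] J. Spencer. Balancing games. J. Combin. Theory Ser. B, 1977.

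[16] J. Spencer. Six standard deviations suffice. Trans. Amer. Math. Soc., 1985.

[17] N. Alon. Perturbed identity matrices have high rank: Proof and applications. Combin. Probab. Comput., 2009.

[18] K. G. Larsen and J. Nelson. The Johnson–Lindenstrauss lemma is optimal for linear dimensionality reduction. ICALP, 2016.

## A Constructing Layers

In this section, the examples are unit vectors. We first show how to place one feature. For a single block, the first inequality below is a spherical discrepancy bound of the kind studied in [14].

**Lemma 1.** *Given $a_1,\dots,a_n\in(\mathbb R^d)^m$ and weights $\omega_i>0$, there is a unit vector $\pi$ supported on one block with*

$$\max_i\langle a_i,\pi\rangle^2\le\frac8{md^2}\sum_i\|a_i\|^2,\qquad\sum_i\omega_i\langle a_i,\pi\rangle^2\le\frac4{md}\sum_i\omega_i\|a_i\|^2 .$$

*Proof.* Assume some $a_i\ne0$. Let $A=\sum_i a_ia_i^\top$, $B=\sum_i\omega_ia_ia_i^\top$ and $Q=A/\operatorname{tr}A+B/\operatorname{tr}B$. Some diagonal block of $Q$ has trace at most $2/m$, and at most $d/2$ of its eigenvalues exceed $4/(md)$. So that block contains a subspace $V$ of dimension at least $d/2$ on which $y^\top Qy\le4\|y\|^2/(md)$. Every unit vector in $V$ satisfies the second inequality.

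If a unit vector in $V$ is orthogonal to every $a_i$, take it. Otherwise $\{y\in V:|\langle a_i,y\rangle|\le1\text{ for all }i\}$ is a bounded polytope. At a vertex $y$, at least $\dim V$ indices have $|\langle a_i,y\rangle|=1$, so

$$\frac d2\le y^\top Ay\le\frac{4\operatorname{tr}A}{md}\|y\|^2 .$$

Then $\pi=y/\|y\|$ satisfies $\langle a_i,\pi\rangle^2\le\|y\|^{-2}\le8\operatorname{tr}A/(md^2)$. ∎

To control the accumulated error, we use a weighted form of the hyperbolic cosine potential [15].

**Proposition 2.** *Let*

$$\rho=\frac n{md^2},\qquad b=\frac{8\sqrt n}{md^{3/2}},\qquad\beta=\frac{b\ln(6n)}{\ln(1+2\rho)}.$$

*If $\beta\le1$, every dataset of $n$ vectors has a $\beta$-faithful layer with $m$ colors.*

*Proof.* Number the features by decreasing mass. The masses sum to $n$, so feature $u$ has mass at most $n/u$. We choose unit columns $\pi_u=\Phi e_u$ in order, each supported on one block. Write

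$$z_i^u=\sum_{v\le u}x_{iv}\pi_v,\qquad Y_i^u=\|z_i^u\|^2-\sum_{v\le u}x_{iv}^2,\qquad r_i^u=\sum_{v>u}x_{iv}^2 .$$

Define $\lambda>0$ by $\cosh(\lambda b)=1+2\rho$, so that $\lambda b\ge\ln(1+2\rho)$. We maintain

$$\Psi_u:=\sum_i\cosh(\lambda Y_i^u)\exp(r_i^u)\le3n .$$

This invariant implies $|Y_i^u|\le\ln(6n)/\lambda\le\beta$, and hence $\|z_i^u\|^2\le2$. At $u=D$ it proves the proposition.

For $u\le md$, take distinct standard basis vectors. Then $Y_i^u=0$ and the invariant holds.

For $u>md$, apply Lemma 1 with $a_i=2x_{iu}z_i^{u-1}$ and $\omega_i=\cosh(\lambda Y_i^{u-1})\exp(r_i^u)$, and put $t_i=\langle a_i,\pi\rangle$. Since $\|a_i\|^2\le8x_{iu}^2$,

$$t_i^2\le\frac8{md^2}\cdot\frac{8n}{md}=b^2,\qquad\sum_i\omega_it_i^2\le\frac{32}{md}\sum_i\omega_ix_{iu}^2 .$$

Choosing $\pi_u=\pm\pi$ gives $Y_i^u=Y_i^{u-1}\pm t_i$. The power series of $\cosh$ shows that $\cosh(\lambda t)\le1+2\rho t^2/b^2$ for $|t|\le b$. Also $2\rho/b^2=md/32$. The average of $\Psi_u$ over the two signs is therefore

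$$\sum_i\omega_i\cosh(\lambda t_i)\le\sum_i\omega_i+\frac{md}{32}\sum_i\omega_it_i^2\le\sum_i\omega_i(1+x_{iu}^2)\le\Psi_{u-1}.$$

One of the signs preserves the invariant. ∎

For small datasets, we apply the argument of [10, 11] to block-diagonal matrices.

**Proposition 3.** $m^*(n,d,0)\le1+8n/d^2$.

*Proof.* Allow blocks of dimensions $1\le d_j\le d$, to be padded with zeros at the end. Start from the identity, with one block per feature, and apply the following moves as long as possible.

If two blocks have dimension at most $d/2$, concatenate them. If $\sum_j\binom{d_j+1}2>n$, there is a nonzero symmetric block-diagonal $S$ with $\langle\Phi x_i,S\Phi x_i\rangle=0$ for all $i$. Scale it, by a negative number if necessary, so that its least eigenvalue is $-1$. Replace $\Phi$ by $(I+S)^{1/2}\Phi$ and remove the kernel of $I+S$ block by block.

Both moves preserve the norms of the examples, and both lower the number of blocks plus the total dimension. At termination, all but at most one block have $d_j>d/2$, so $(m-1)d^2/8\le n$. ∎

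*Proof of the upper bounds in Thm. 1.* Put $m_0=\sqrt n/(\epsilon d^{3/2})$. If $d/\epsilon^2\le n^{1-\gamma}$, then $1\le m_0\le n$. By Prop. 3, we may thus assume that $n$ is large in terms of $\gamma$. Take $m=\lceil64m_0/\gamma\rceil$. Then

$$\rho\ge\frac\gamma{65}\,\epsilon\sqrt{n/d}\ge\frac{\gamma}{65}n^{\gamma/2}\ge n^{\gamma/4},$$

so $\beta\le(\gamma\epsilon/8)(8/\gamma)=\epsilon$ and Prop. 2 applies.

For general $n$, take $m=\lceil8m_0\ln(6n)\rceil$. If $\rho\ge1$, then $\beta\le\epsilon$. Otherwise Prop. 3 gives $m^*\le1+8m$. In either case $m^*\le1+8\min\{m,n/d^2\}$. ∎

For signed hashing, we use Spencer's partial coloring theorem [16]. It provides absolute constants $\alpha,K>0$ such that, for any $v_1,\dots,v_N\in\mathbb R^n$ of Euclidean norm at most $1$, some $\sigma\in\{-1,0,1\}^N$ has at least $\alpha N$ nonzeros and $\|\sum_j\sigma_jv_j\|_\infty\le K$.

*Proof of the upper bounds in Thm. 2.* Prop. 3 gives $O(n)$. For the other bound, let $m=\lceil48K\sqrt n/(\alpha\epsilon)\rceil$ and start with one bucket per feature.

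Suppose there are $t>m$ buckets and the hashed examples satisfy $\|z_i\|^2\le2$. The weights $W_{uv}=\sum_iz_{iu}^2z_{iv}^2$ average at most $4n/(t(t-1))\le8n/t^2$ over pairs $u\ne v$. Some matching of size $\lfloor t/2\rfloor$ has at most this average. It contains at least $t/6$ pairs with $W_{uv}\le16n/t^2$.

For these pairs, the vectors $(z_{iu}z_{iv})_{i\le n}$ have norm at most $4\sqrt n/t$. Apply Spencer's theorem to them. Whenever $\sigma_{uv}\ne0$, replace the coordinates $z_u,z_v$ by the single coordinate $z_u+\sigma_{uv}z_v$. The result is a signed hash with at most $(1-\alpha/6)t$ buckets, and each squared norm changes by at most $8K\sqrt n/t$.

Repeat until at most $m$ buckets remain. The changes sum to at most $48K\sqrt n/(\alpha m)\le\epsilon$, which also maintains $\|z_i\|^2\le2$ throughout. ∎

## B Hard Datasets

We need the basic rank bound for perturbed identity matrices (see [17]).

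**Lemma 4.** *If a $2d\times2d$ matrix $H$ has rank at most $d$, some entry of $H-I$ has magnitude at least $1/(2\sqrt d)$.*

*Proof.* The matrix $I-H$ is the identity on $\ker H$, so the squares of its $4d^2$ entries sum to at least $d$. ∎

Let $D=kR$. An *equipartition* divides $[D]$ into $R$ parts of size $k$, and $\mathbf 1_P$ denotes the indicator vector of a part $P$. Our examples test one feature against a whole part at once.

**Proposition 5.** *Let $k,R,L$ be positive integers with $k\le1/(5d\epsilon^2)$ and $(R/(2ed))^L>D^2$. On some dataset of at most $2LkR^2$ vectors, every $\epsilon$-faithful layer has at least $D/(4d)$ colors.*

*Proof.* Draw $L$ independent uniform equipartitions. In each, a fixed set of $4d$ features lies within some $2d$ parts with probability at most

$$\binom R{2d}\left(\frac{2d}R\right)^{4d}\le\left(\frac{2ed}R\right)^{2d}.$$

Since $D^{4d}(2ed/R)^{2dL}<1$, we can fix the equipartitions so that every set of $4d$ features meets at least $2d$ parts in one of them. The dataset consists of $e_u\pm\mathbf 1_P/\sqrt k$ for all features $u$ and all parts $P$.

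Suppose an $\epsilon$-faithful layer gives $4d$ features the same color. Choose $u_1,\dots,u_{2d}$ among them, lying in distinct parts $P_1,\dots,P_{2d}$ of one equipartition. The matrix $H_{ij}=\langle\Phi e_{u_i},\Phi\mathbf 1_{P_j}\rangle$ has rank at most $d$, since all the $\Phi e_{u_i}$ lie in one block. By (1), the entries of $H-I$ have magnitude at most $\epsilon\sqrt k<1/(2\sqrt d)$. This contradicts Lemma 4. ∎

*Proof of the lower bounds in Thm. 1.* In both cases we take $R=\lfloor\sqrt{n/(2Lk)}\rfloor$, so that $D\le n$. Prop. 5 then gives $\Omega(\sqrt{nk/L}/d)$ colors, once its hypotheses are checked.

If $d/\epsilon^2\le n^{1-\gamma}$, we may assume that $n$ is large, because $m_0\le n$. Take $L=\lceil9/\gamma\rceil$ and $k=\lfloor1/(5d\epsilon^2)\rfloor$. Then $n/k\ge5d^2n^\gamma$, so $R/(2ed)\ge n^{\gamma/4}$ and the hypotheses hold. The bound is $\Omega_\gamma(m_0)$.

For general $n$, take $L=\lceil3\log_2n\rceil$ and $k=\lfloor\min\{1/(5d\epsilon^2),\,n/(242Ld^2)\}\rfloor$. If $k=0$, then $n/d^2=O(\log n)$ and $m^*\ge1$ suffices. Otherwise $R\ge11d>4ed$, so the hypotheses hold. The bound is $\Omega(\min\{m_0,n/d^2\}/L)$. ∎

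*Proof of the lower bound in Thm. 2.* Take $k=\lfloor\min\{1/(100\epsilon^2),n/3\}\rfloor$, $R=\lfloor\sqrt{n/(3k)}\rfloor$, and one equipartition. Use the vectors $e_u$ and $e_u\pm\mathbf 1_P/\sqrt k$, of which there are at most $3kR^2\le n$.

In an $\epsilon$-faithful layer, let $A$ be a nonempty color class, $P$ a part that meets it, and $S=\sum_{v\in A\cap P}E_v$. Every $u\in A$ has $E_u^2\in[0.9,1.1]$. By (1), $E_uS$ is within $0.1$ of $1$ if $u\in P$, and within $0.1$ of $0$ otherwise.

Taking $u\in A\cap P$ gives $S^2\in[0.7,1.4]$, which rules out any $u\in A\setminus P$. Then $1.4\ge S^2=\sum_{u\in A}E_uS\ge0.9|A|$, so $|A|=1$. Hence $m\ge kR=\Omega(\sqrt{nk})=\Omega(\min\{n,\sqrt n/\epsilon\})$. ∎

## C Sparse Binary Datasets

Given a coloring, an equipartition *isolates* a monochromatic pair $u,v$ if they lie in different parts $P,P'$ and form the only monochromatic pair in $P\times P'$. In that case $\langle\Phi\mathbf 1_P,\Phi\mathbf 1_{P'}\rangle=\langle E_u,E_v\rangle$, so their collision cannot be canceled by another.

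**Lemma 6.** *Fix a coloring of $[D]$ with classes of size at most $\Delta\le R/k$, and a matching $M$ of at least $D/4$ monochromatic pairs. A uniform equipartition isolates no pair of $M$ with probability at most $(2e)^D(k\Delta/R)^{D/40}$.*

*Proof.* Describe the equipartition by labels $h:[D]\to[R]$, and suppose it isolates no pair of $M$. For each pair, we can name its endpoints $u,v$ and find $u',v'\ne u$ with

$$h(u')=h(u),\qquad h(v')=h(v),\qquad c(u')=c(v').$$

Indeed, if $h(u)=h(v)$, take $u'=v'=v$. Otherwise take a second monochromatic pair between the two parts, and name the endpoints so that $u'\ne u$.

Mark each feature independently with probability $1/4$. With probability at least $27/256>1/10$, $u$ is marked and $v,u',v'$ are not. So there is a set $U$ of at least $D/40$ such endpoints $u$ whose $v,u',v'$ all lie outside $U$.

Now fix $U$, draw the labels independently and uniformly, and condition on those outside $U$. If they can be completed to an equipartition, each $u\in U$ has at most $k$ choices of $v'$, and then at most $\Delta$ choices of $u'$. So $h(u)$ must fall in a known set of at most $k\Delta$ labels. This happens for all $u\in U$ with probability at most $(k\Delta/R)^{D/40}$.

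There are at most $2^D$ sets $U$. Finally, independent labels form an equipartition with probability $D!/((k!)^RR^D)\ge e^{-D}$, and we divide by this probability. ∎

*Proof of Thm. 3.* The upper bound follows from Sec. 4.1, since $d\le\sqrt n$, and from Thm. 1 with $\gamma=3/7$. The claimed lower bound is $O(n)$, so we may assume that $n$ exceeds an absolute constant. Set

$$k=\left\lfloor\min\left\{\frac\eta2,\frac1{5\epsilon\sqrt d}\right\}\right\rfloor,\qquad L=1200,\qquad R=\left\lfloor\sqrt{\frac n{L+2}}\right\rfloor,\qquad\Delta=2dk^2 .$$

Then $k\Delta\le\epsilon^{-3}\le n^{3/7}$, so $k\Delta/R=O(n^{-1/14})$ and $D=kR\le R^2\le n$.

Draw $L$ independent equipartitions. For a coloring and matching as in Lemma 6, the probability that none of them isolates a pair is at most $(O(n^{-30/14}))^D<n^{-2D}$. There are at most $D^{2D}$ choices of a coloring with at most $D$ colors and a matching. So we can fix equipartitions that isolate some pair for every such choice.

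Also divide $[D]$ into $k^2$ groups of size at most $\lceil D/k^2\rceil$. The dataset contains:

- every $e_u$;
- $e_u+e_v$ for distinct $u,v$ in the same group;
- $\mathbf 1_P$ and $\mathbf 1_P+\mathbf 1_{P'}$ for distinct parts of the same equipartition.

These are at most $(L+2)R^2\le n$ binary vectors, each with at most $2k\le\eta$ nonzeros.

Consider an $\epsilon$-faithful layer. If $x\perp y$ and $x,y,x+y$ are examples, expanding $\|\Phi(x+y)\|^2$ gives

$$|\langle\Phi x,\Phi y\rangle|\le\epsilon(\|x\|^2+\|y\|^2). \tag{2}$$

Let $\tau=1/(2\sqrt d)$, so that $2k\epsilon<\tau$. Call two features *correlated* if they share a color and $|\langle E_u,E_v\rangle|\ge\tau$. Since $|\|E_u\|^2-1|<\tau$, Lemma 4 shows that any $2d$ features of one color include a correlated pair. By (2), no group contains a correlated pair. Every color class therefore has size at most $\Delta$.

Suppose $m\le D/(4d)$. A maximal matching of correlated pairs misses fewer than $2d$ features of each color, so it has at least $D/4$ pairs. One of them is isolated, by parts $P,P'$ say. Then (2) gives

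$$\tau\le|\langle\Phi\mathbf 1_P,\Phi\mathbf 1_{P'}\rangle|\le2k\epsilon,$$

a contradiction. Hence $m>D/(4d)=\Omega(k\sqrt n/d)$. ∎

## D General Sparse Matrices

Call a matrix $\Pi$ with $D$ columns *narrow* if it has fewer than $D/512$ rows, and each column has at most $d$ nonzeros and squared norm in $[1/2,3/2]$. Write $G=\Pi^\top\Pi$. Call feature $u$ *exposed* if

$$\sum_{v\ne u:\ |G_{uv}|>1/(8d)}G_{uv}^2>1 .$$

**Lemma 7.** *In a narrow matrix, at least half of the features are exposed.*

*Proof.* Otherwise, restrict $\Pi$ and $G$ to $t\ge D/2$ unexposed features. Let the restricted matrix have rows $r_j$, with $s_j$ nonzeros in $r_j$. Put

$$J=\{j:\|r_j\|^2\ge s_j/(4d)\},\qquad H=\sum_{j\in J}r_jr_j^\top .$$

Since $\sum_js_j\le td$, we have $\operatorname{tr}H\ge t/2-t/4=t/4$.

Write $G=G_1+G_2$, where $G_2$ holds the off-diagonal entries of magnitude at most $1/(8d)$. Then $\|G_1\|_F^2\le(9/4+1)t\le4t$, and

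$$\langle H,G_2\rangle\le\frac1{8d}\sum_{j\in J}\|r_j\|_1^2\le\frac1{8d}\sum_{j\in J}s_j\|r_j\|^2\le\frac12\sum_{j\in J}\|r_j\|^4\le\frac12\|H\|_F^2 .$$

Both $H$ and $G-H$ are positive semidefinite, so

$$\|H\|_F^2\le\langle H,G\rangle\le2\sqrt t\,\|H\|_F+\tfrac12\|H\|_F^2 .$$

Thus $\|H\|_F^2\le16t$, and $\operatorname{rank}H\ge(\operatorname{tr}H)^2/\|H\|_F^2\ge t/256\ge D/512$. This exceeds the number of rows. ∎

We finish with random examples and a union bound over a net of matrices, a strategy used by Larsen and Nelson [18] for dense maps.

*Proof of Thm. 4.* Let $\ell=\lfloor\log_2(16d)\rfloor+1$ and

$$D=\left\lfloor\frac1{200\,\epsilon}\sqrt{\frac n{d\,\ell\ln n}}\right\rfloor .$$

As before, we may assume that $n$ is large in terms of $\gamma$, and then $\epsilon^{-2}\le D\le n/200$.

Consider the $\ell$ scales $\theta\in\{1,1/2,\dots,2^{1-\ell}\}$. The smallest lies in $[1/(16d),1/(8d))$, so all are at least $3\epsilon$. Put $k_\theta=\lfloor\theta^2/(9\epsilon^2)\rfloor$, which lies between $\theta^2/(18\epsilon^2)$ and $D$.

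A random *probe* $(u,p)$ is drawn as follows. Choose a feature $u$ and a scale $\theta$ uniformly. Let $p$ have independent uniform entries $\pm k_\theta^{-1/2}$ on a uniform set of $k_\theta$ features, and zeros elsewhere. The probe *catches* $\Pi$ if $|e_u^\top(G-I)p|\ge3\epsilon$.

Fix a narrow matrix and an exposed $u$. Let $N_\theta$ count the $v\ne u$ with $|G_{uv}|\in[\theta,2\theta)$. Then $\sum_\theta N_\theta\theta^2\ge1/4$, so $\sum_\theta N_\theta k_\theta\ge1/(72\epsilon^2)$. At scale $\theta$, the support of $p$ contains such a $v$ with probability at least $1-e^{-N_\theta k_\theta/D}$. If it does, then whatever the other signs are, one of the two signs of $p_v$ gives

$$|e_u^\top(G-I)p|\ge\theta/\sqrt{k_\theta}\ge3\epsilon .$$

By Lemma 7 and the subadditivity of $1-e^{-y}$, a probe catches the matrix with probability at least

$$\frac1{4\ell}\sum_\theta\left(1-e^{-N_\theta k_\theta/D}\right)\ge\frac1{4\ell}\left(1-e^{-1/(72\epsilon^2D)}\right)\ge\frac1{576\,\ell\epsilon^2D}.$$

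Up to padding with zero rows, there are at most $n^{3Dd}$ narrow matrices with entries in $n^{-2}\mathbb Z$, since each of the at most $Dd$ nonzeros has at most $n^3$ choices of row and value. Our choice of $D$ gives

$$\frac{\lfloor n/4\rfloor}{576\,\ell\epsilon^2D}>3Dd\ln n .$$

So some list of $\lfloor n/4\rfloor$ probes catches all of these matrices. The dataset consists of every $e_u$, together with $e_u\pm p$ for each listed probe. It has at most $n$ vectors.

Suppose an $\epsilon$-faithful matrix with $d$-sparse columns has fewer than $D/512$ rows. Round its entries toward zero to multiples of $n^{-2}$. Each column moves by at most $\sqrt d/n^2$, so $G$ changes by at most $3D\sqrt d/n^2\le\epsilon$ in operator norm. The rounded matrix is therefore narrow. By (1), it satisfies $|e_u^\top(G-I)p|\le2\epsilon$ for every listed probe, so no probe catches it. This is a contradiction, and at least $D/512$ rows are needed. ∎
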